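# Order-Preserving Estimation of Lifetime Distributions and the Near-Optimality of Szasz–Mirakyan Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an estimator of a lifetime distribution order preserving if prolonging an observed lifetime never lowers an estimated survival probability. We determine how accurate such estimators can be, without assuming that they are linear or regular. Even if the distribution is known to lie in a three-parameter family such as the Gompertz–Makeham family, they save at most $O(n^{2/3})$ observations over the empirical distribution function. In the same families, their densities have mean-integrated squared error at least of order $n^{-4/5}$. The Szasz estimator attains both orders. We also find sharp constants. The gain of the Szasz estimator can be uniformly improved by the factor $(\pi/3)^{2/3}\approx1.031$ and by no larger factor. The Epanechnikov estimator is asymptotically minimax among all order-preserving density estimators.

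*Keywords.* Distribution function estimation, Stochastic order, Szasz–Mirakyan operator, Korovkin theorem, Deficiency, Information inequality

## 1 Introduction

This paper asks how accurate a smooth estimator of a lifetime distribution can be if it has to respect the stochastic order. Let $X_1,\dots,X_n$ be i.i.d. positive random variables with distribution function $F$ and density $f$. The empirical distribution function (EDF) $F_n$ has mean-squared error (MSE) $\sigma^2(x)/n$, where $\sigma^2=F(1-F)$.

Hanebeck and Klar (2021) studied the Szasz estimator
$$\hat F^S_{m,n}(x)=\sum_{k=0}^\infty F_n\Big(\frac km\Big)e^{-mx}\frac{(mx)^k}{k!},$$
which has predecessors in Gawronski and Stadtmüller (1980) and Chaubey and Sen (1996). They showed that, up to terms of smaller order,
$$\operatorname{MSE}\big[\hat F^S_{m,n}(x)\big]=\frac{\sigma^2(x)}n-\frac{f(x)}{n}\sqrt{\frac x{\pi m}}+\frac{x^2f'(x)^2}{4m^2}.\tag{1}$$
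For the best $m\asymp n^{2/3}$, the EDF needs of order $n^{2/3}$ additional observations to catch up. This number is called the deficiency. The derivative of the estimator has mean-integrated squared error (MISE) of order $m^{1/2}n^{-1}+m^{-2}$, which is $n^{-4/5}$ for $m\asymp n^{2/5}$. With that choice, however, $F$ is no longer estimated at the rate $n^{-1/2}$. Hjort and Walker (2001) observed the same conflict for kernels.

These orders recur for nonnegative kernels (Reiss 1981), Bernstein polynomials (Leblanc 2012) and, as regards the deficiency, the multivariate Szasz estimator (Lyu, Ouimet and Feng 2026). For linear estimators, the explanation is the saturation of positive linear operators (Korovkin 1960). Nonlinear estimators can be genuine densities and still converge faster (Terrell and Scott 1980; Gajek 1986). Additional smoothness also permits larger deficiencies (Golubev and Levit 1996), and $F$ and $f$ can be estimated optimally at the same time (Bickel and Ritov 2003). The limitations of the Szasz estimator may therefore look like consequences of its simple form.

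We show that they follow from a single qualitative property. An estimator $T(x)=T(x;X_1,\dots,X_n)$ of $F(x)$ is **order preserving** if it is nonincreasing in each $X_i$. Thus, if one unit had lived longer, no failure probability would be estimated higher. Bickel and Lehmann (1975) imposed the corresponding requirement on measures of location.

The EDF has this property, as do the Szasz, Bernstein and nonnegative kernel estimators with nonrandom smoothing parameters. So do many nonlinear estimators. Examples are the least concave majorant of $F_n$, inverses of positively weighted quantile smoothers, and pointwise medians of order-preserving estimators.

Our first three results hold already in standard three-parameter lifetime models.

1. An order-preserving estimator that is consistent in the model is consistent on an infinite-dimensional set. Hence no parametric fit is both consistent and order preserving (Theorem 1).
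2. No order-preserving estimator beats the EDF to first order, and the deficiency is $O(n^{2/3})$ (Theorem 3 and Corollary 1).
3. Every order-preserving estimator has an effective $m$ for which the error formulas of the Szasz estimator, for both $F$ and $f$, are lower bounds up to constants (Theorem 3).
4. Over all smooth distributions, the optimal constants are those of the uniform kernel for $F$ and of the Epanechnikov kernel for $f$ (Theorems 4 and 5).

The closest earlier results concern restricted forms of estimators. The two kernels are optimal among nonnegative kernels (Jones 1990; Epanechnikov 1969). Feng, Kao, Xu and Samworth (2024) find the best monotone score for M-estimation in linear regression. To our knowledge, lower bounds of the present kind for all order-preserving estimators are new. In numerical analysis, an analogue is the theorem of Harten, Hyman and Lax (1976) that monotone difference schemes have only first-order accuracy.

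Our method combines the Hájek projection, the van Trees inequality in the form of Gill and Levit (1995), and Korovkin's device of touching a function with a parabola. Bias–variance inequalities for unrestricted estimators in nonparametric classes are given by Derumigny and Schmidt-Hieber (2023).

Section 2 describes the setting and the basic inequality. Section 3 contains the risk bounds and the sharp constants. Section 4 compares the estimators, and Section 5 concludes. The longer proofs are in the Appendix.

Throughout, $I=[\ell,r]$ with $0<\ell<r<\infty$, and $\nabla$ is the gradient in the parameter. The positive constants $c,C$ may change from line to line. They may depend on $I$, the model and the prior, but never on $n$ or the estimator.

## 2 Order-Preserving Estimators

An estimator is a jointly measurable function $T(x;X_1,\dots,X_n)$ with values in $[0,1]$. It *has a density* $T'$ if $T(x)=\int_0^xT'(t)\,dt$. We write
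$$\operatorname{MISE}[T]=\mathbb E\int_I(T-F)^2dx,\qquad \operatorname{MISE}[T']=\mathbb E\int_0^r(T'-f)^2dx.$$

A family $\{F_\theta:\theta\in\Theta\}$ is *regular* if $\Theta\subset\mathbb R^d$ is a closed ball, $f_\theta(y)$ is infinitely differentiable on $\Theta\times[0,\infty)$, and $\int\sup_\theta|\nabla f_\theta|\,dy<\infty$.

A constant estimator has no error at one distribution, so risks have to be averaged or maximized over $\theta$. Let $\lambda$ be a $C^1$ probability density on $\mathbb R^d$ that vanishes outside $\Theta$ and whose score $s=\nabla\log\lambda$ is square integrable under $\lambda$. A bar, as in $\bar{\mathbb E}$ or $\overline{\operatorname{MSE}}$, indicates that $\theta$ is drawn from $\lambda$ and the sample from $F_\theta$. The ball $\Theta$ may be arbitrarily small.

**Assumption 1.** The family is regular, and the following hold on $\Theta\times I$.

(a) $f_\theta(x)>0$, and $\nabla F_\theta(x)$ and $\nabla f_\theta(x)$ are linearly independent.

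(b) There is a smooth vector field $v(\theta,x)$ such that $q(y)=v(\theta,x)\cdot\nabla F_\theta(y)$ satisfies
$$q(x)=0,\qquad q(y)\ge c\min\{(y-x)^2,1\}\,|\nabla F_\theta(y)|\quad\text{for all }y>0.$$

Part (b) says that, within the model, lifetimes can be made stochastically shorter without changing $F(x)$. Three parameters suffice for this.

**Lemma 1.** *Assumption 1 holds for every $I$ and every closed ball of admissible parameters in each of the following families, where all $\theta_j>0$:*

- *quadratic hazard rate: $1-F_\theta(y)=\exp(-\theta_1y-\theta_2y^2-\theta_3y^3)$;*
- *Gompertz–Makeham: $1-F_\theta(y)=\exp(-\theta_1y-\theta_2(e^{\theta_3y}-1))$;*
- *mixed exponential: $1-F_\theta(y)=\theta_1e^{-\theta_2y}+(1-\theta_1)e^{-\theta_3y}$, with $\theta_1<1$ and $\theta_2<\theta_3$.*

For the proof, see the Appendix.

### 2.1 Basic Properties

Fix $x$ and an arbitrary estimator $T$. Define the bias and its root mean square by
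$$B_\theta(x)=\mathbb E_\theta T(x)-F_\theta(x),\qquad \beta(x)=\big(\bar{\mathbb E}B_\theta(x)^2\big)^{1/2}.$$
The mean response of $T(x)$ to a single observation is described by
$$\psi_\theta(y)=\sum_{i=1}^n\mathbb E_\theta\,T(x;X_1,\dots,X_{i-1},y,X_{i+1},\dots,X_n).$$
For the EDF, $\psi_\theta$ has a single downward jump of size one. In general, we measure violations of the order by the mean upward variation
$$N(x)=\bar{\mathbb E}\sup_{0<y_0<\dots<y_k}\sum_j\big(\psi_\theta(y_{j+1})-\psi_\theta(y_j)\big)_+.$$
If $T$ is order preserving, then $N(x)=0$.

The next lemma allows us to replace the score of the model by the score of any perturbation that dominates it in the stochastic order. That perturbation need not belong to the model.

**Lemma 2.** *Consider a regular family and a $C^1$ vector field $w$ on $\Theta$. Put $g_\theta=w(\theta)\cdot\nabla F_\theta$ and $Dw=\operatorname{div}w+w\cdot s$. Let $a_\theta(y)$ be bounded and measurable with $\mathbb E_\theta a_\theta(X_1)=0$, and put*
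$$A_\theta(y)=\int_0^ya_\theta\,dF_\theta,\qquad S=\sum_{i=1}^na_\theta(X_i).$$
*If $0\le A_\theta-g_\theta\le H$ on $(0,\infty)$ for all $\theta$, then*
$$\bar{\mathbb E}\big[(T(x)-F_\theta(x))(S+Dw)\big]=\bar{\mathbb E}[T(x)S]+\bar{\mathbb E}[B_\theta(x)Dw]\ \ge\ \bar{\mathbb E}g_\theta(x)-HN(x).$$

*Proof.* The equality holds because $\mathbb E_\theta S=0$. We may assume $N(x)<\infty$. Then the bounded function $\psi_\theta$ has bounded variation for $\lambda$-almost all $\theta$. Conditioning on one observation at a time, and differentiating the product density, we get
$$\mathbb E_\theta[T(x)S]=\int\psi_\theta\,dA_\theta,\qquad w\cdot\nabla\mathbb E_\theta T(x)=\int\psi_\theta\,dg_\theta.$$
The function $A_\theta-g_\theta$ vanishes at $0$ and $\infty$. The difference of the two integrals is therefore $-\int(A_\theta-g_\theta)\,d\psi_\theta$, whose mean is at least $-HN(x)$. Finally,
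$$w\cdot\nabla\mathbb E_\theta T(x)=g_\theta(x)+w\cdot\nabla B_\theta(x),$$
and integration by parts in $\theta$ gives $\bar{\mathbb E}[w\cdot\nabla B_\theta(x)]=-\bar{\mathbb E}[B_\theta(x)Dw]$. ∎

By Assumption 1(a), there are smooth vector fields $w_0(\theta,x)$ and $w_1(\theta,x)$ such that the functions $g_j=w_j\cdot\nabla F_\theta$ satisfy
$$g_0(x)=1,\quad g_0'(x)=0,\quad g_1(x)=0,\quad g_1'(x)=1.$$
We also write $\Lambda_x(y)=F_\theta(x\wedge y)-F_\theta(x)F_\theta(y)\ge0$.

**Lemma 3.** *Under Assumption 1, the following inequalities hold on $(0,\infty)$ for all $\theta\in\Theta$ and $x\in I$.*

(a) *If $A\in C^2(0,\infty)$ vanishes outside $I$, then $|A-A(x)g_0-A'(x)g_1|\le C\|A\|_{C^2}\,q$.*

(b) *If $0<h\le1$, then $\Lambda_x\ge(\sigma_\theta^2(x)-h)g_0-Ch^{-1}q$.*

*Proof.* By compactness, $|\nabla F_\theta|\ge c$ on some interval $I_\delta=[\ell-\delta,r+\delta]$. Hence $q(y)\ge c(y-x)^2$ on $I_\delta$. There, (a) follows from Taylor's theorem, and (b) follows from
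$$\Lambda_x(y)-(\sigma^2_\theta(x)-h)g_0(y)\ge h-C|y-x|\ge-\frac{C^2(y-x)^2}{4h}.$$
Outside $I_\delta$, we have $|g_0|+|g_1|\le C|\nabla F_\theta|\le Cq$, while $A=0$ and $\Lambda_x\ge0$. ∎

Korovkin's theorem says that positive linear operators that converge on three test functions converge on all continuous functions. Here is a counterpart for nonlinear estimators.

**Theorem 1.** *Let Assumption 1 hold and let $\theta^0$ be an interior point of $\Theta$. There is $\varepsilon>0$ with the following property. Let $F=F_{\theta^0}+A$, where $A\in C^2(0,\infty)$ vanishes outside $I$ and $\|A\|_{C^2}\le\varepsilon$. Then every order-preserving $T$ satisfies*
$$\mathbb P_F\big(|T(x)-F(x)|>t\big)\le2\sup_\theta\mathbb P_\theta\big(|T(x)-F_\theta(x)|>t\big),\qquad x\in I,\ t>0.$$
*Consequently, a sequence of order-preserving estimators that is consistent on $I$ for every $\theta$ cannot take its values in a fixed bounded subset of $C^3(I)$. In particular, it cannot consist of fits $F_{\hat\theta}$ with $\hat\theta\in\Theta$, or of posterior means of $F_\theta$.*

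*Proof.* For small $\varepsilon$, $F$ is a distribution function. Start at $\theta^0$ and follow the vector fields
$$A(x)w_0+A'(x)w_1\pm C\varepsilon v$$
for one unit of time, with $C$ from Lemma 3(a). For small $\varepsilon$, both paths stay in $\Theta$. Call their endpoints $\theta^\pm$. Along the paths, the time derivative of $F_\theta(y)$ is at least $A(y)$ and at most $A(y)$, respectively, with equality at $y=x$. Thus
$$F_{\theta^-}\le F\le F_{\theta^+},\quad\text{with equality at }x.$$
Generate samples from these three distributions by applying their quantile functions to the same uniform variables. The value of $T(x)$ for the middle sample lies between the other two values. This proves the inequality.

Consistency in the model thus implies consistency at every such $F$. A uniform bound on the third divided differences of the estimators would pass to $F$. This is impossible, because $A'''$ can be arbitrarily large. ∎

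## 3 Asymptotic Properties of Order-Preserving Estimators

### 3.1 Bias and Variance

For the Szasz estimator, a bias of order $m^{-1}$ goes with a variance reduction of order $m^{-1/2}n^{-1}$ and a density variance of order $m^{1/2}n^{-1}$. The next theorem shows that these relations can be improved only by violating the order.

**Theorem 2.** *Let Assumption 1 hold and let $T$ be any estimator.*

(a) *For all $x\in I$,*
$$n\,\bar{\mathbb E}\operatorname{Var}_\theta T(x)\ge\bar{\mathbb E}\sigma_\theta^2(x)-C\sqrt{\beta(x)+N(x)}.$$

(b) *If $T$ has a density and $\gamma=\int_I(\beta+N)\,dx\le c$, then*
$$n\int_I\bar{\mathbb E}\operatorname{Var}_\theta T'(x)\,dx\ge c\,\gamma^{-1/2},$$
*where the right side is infinite if $\gamma=0$.*

*Proof of (a).* The claim is trivial if $\beta(x)+N(x)>1$. Otherwise, apply Lemma 2 with $a_\theta(y)=\mathbb I(y\le x)-F_\theta(x)$, for which $A_\theta=\Lambda_x$, and with the minorant in Lemma 3(b). Both $H$ and $(\bar{\mathbb E}(Dw)^2)^{1/2}$ are at most $C/h$. Hence
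$$n\,\bar{\mathbb E}\operatorname{Cov}_\theta(T(x),F_n(x))\ge\bar{\mathbb E}\sigma^2_\theta(x)-h-\frac Ch\big(\beta(x)+N(x)\big).$$
Optimizing over $h\in(0,1]$ gives
$$n\,\bar{\mathbb E}\operatorname{Cov}_\theta(T(x),F_n(x))\ge\bar{\mathbb E}\sigma^2_\theta(x)-C\sqrt{\beta(x)+N(x)}.\tag{2}$$
Now use $\operatorname{Var}T\ge2\operatorname{Cov}(T,F_n)-\operatorname{Var}F_n$. ∎

For the proof of (b), see the Appendix.

### 3.2 Mean-squared and Mean-integrated Squared Error

**Theorem 3.** *Let Assumption 1 hold and let $T$ be order preserving.*

(a) *For all $n$ and all $x\in I$,*
$$\overline{\operatorname{MSE}}[T(x)]\ge\overline{\operatorname{MSE}}[F_n(x)]+\tfrac12\bar{\mathbb E}\big(T(x)-F_n(x)\big)^2-Cn^{-4/3}.$$

(b) *Define $m\in(0,\infty]$ by $m^{-2}=\int_I\beta^2dx$. Then*
$$\overline{\operatorname{MISE}}[T]\ge\overline{\operatorname{MISE}}[F_n]-Cm^{-1/2}n^{-1}+m^{-2}.$$
*If $T$ has a density, then also*
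$$\overline{\operatorname{MISE}}[T']\ge c\big(m^{1/2}n^{-1}+m^{-2}\big).$$

*Proof.* (a) Put $t^2=\bar{\mathbb E}(T(x)-F_n(x))^2$. Then $\beta(x)\le t\le1$. Expanding the square and using (2), we obtain
$$\overline{\operatorname{MSE}}[T(x)]-\overline{\operatorname{MSE}}[F_n(x)]=t^2+2\bar{\mathbb E}\Big[\operatorname{Cov}_\theta(T(x),F_n(x))-\frac{\sigma_\theta^2(x)}n\Big]\ge t^2-\frac{C\sqrt t}n.$$
The claim follows because $t^2/2-C\sqrt t/n\ge-C'n^{-4/3}$.

(b) Hölder's inequality gives $\int_I\sqrt\beta\le Cm^{-1/2}$ and $\gamma=\int_I\beta\le C/m$. The first claim now follows from Theorem 2(a).

For the second, we may assume that the MISE is finite. Since $B_\theta(x)=\int_0^x(\mathbb E_\theta T'-f_\theta)$, the averaged integrated squared bias of $T'$ is at least $cm^{-2}$. If $\gamma\le c$, Theorem 2(b) supplies the variance term. If $\gamma>c$, then $m\le C$, so $m^{1/2}n^{-1}\le Cm^{-2}$. ∎

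For all large $m$, the Szasz estimator satisfies the reverse inequalities in (b), with other constants. For $F$, this follows from (1), which holds uniformly on regular families (see the proof of Theorem 4). For $f$, it follows from the standard bounds $O(m^{-1})$ for the bias and $O(n^{-1}\sqrt{m/x})$ for the variance on $(0,r]$; compare Gawronski and Stadtmüller (1980). All orders in the following corollary are therefore attained.

**Corollary 1.** *Let Assumption 1 hold and let $T$ be order preserving. For large $n$, the EDF with $n+\lceil Cn^{2/3}\rceil$ observations has $\overline{\operatorname{MSE}}$ at most that of $T$, at every $x\in I$. If $T$ has a density, then*
$$\overline{\operatorname{MISE}}[T']\ge cn^{-4/5}\qquad\text{and}\qquad\overline{\operatorname{MISE}}[T']\ge cn^{-1}\,\overline{\operatorname{MISE}}[T]^{-1/4}.$$

*Proof.* The first statement follows from Theorem 3(a), since $\bar{\mathbb E}\sigma_\theta^2\ge c$ on $I$. For the second, minimize over $m$ in Theorem 3(b). For the third, use $\overline{\operatorname{MISE}}[T]\ge m^{-2}$. ∎

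The last inequality extends the conflict found by Hjort and Walker to all order-preserving estimators. If the density has error $O(n^{-4/5})$, then the distribution function has error at least $cn^{-4/5}$. If the distribution function has error $O(n^{-1})$, then the density has error at least $cn^{-3/4}$.

### 3.3 The Sharp Constant for the Deficiency

Define the normalized gain
$$\Delta_n(T,F)=n^{4/3}\big(\operatorname{MISE}[F_n]-\operatorname{MISE}[T]\big).$$
If $\Delta_n$ stays bounded, the deficiency of the EDF is $n^{2/3}(\Delta_n/\int_I\sigma^2+o(1))$. Fix $\mu>0$ and let $m\sim\mu n^{2/3}$. By (1), the limiting gain of the Szasz estimator is
$$\Delta^S(F)=\int_I\Big[f(x)\sqrt{\frac x{\pi\mu}}-\frac{x^2f'(x)^2}{4\mu^2}\Big]dx.$$
Put $\rho=(\pi/3)^{2/3}$ and $\eta(x)=(3\sqrt\rho\,x/\mu)^{1/2}$. The moving average
$$T^U_n(x)=\frac12\int_{-1}^1F_n\big(x+n^{-1/3}\eta(x)u\big)\,du$$
is order preserving. It is also a distribution function, because the argument of $F_n$ increases in $x$ wherever it is positive.

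**Theorem 4.**

(a) *Uniformly on every regular family,*
$$\Delta_n(\hat F^S_{m,n},F)\to\Delta^S(F)\qquad\text{and}\qquad\Delta_n(T_n^U,F)\to\rho\,\Delta^S(F).$$

(b) *For every $\rho'>\rho$, there is a regular family with $\min_\theta\Delta^S(F_\theta)>0$ such that*
$$\limsup_{n\to\infty}\ \sup_{T\ \mathrm{order\ preserving}}\ \inf_{\theta}\ \frac{\Delta_n(T,F_\theta)}{\Delta^S(F_\theta)}<\rho'.$$

For the proof, see the Appendix. Thus $\rho\approx1.031$ is the largest factor by which an order-preserving estimator can improve the gain of the Szasz estimator uniformly. In (b), the competitor may even be designed for the finite-dimensional family in question.

### 3.4 The Sharp Constant for the Density

For $M>0$, let $\mathcal D(M)$ be the set of densities $f\in C_c^\infty(0,\infty)$ with $\int(f'')^2\le M$. Let $K(u)=\frac34(1-u^2)_+$ be the Epanechnikov kernel and $K_h=h^{-1}K(\cdot/h)$.

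**Theorem 5.** *With the infimum taken over all order-preserving estimators that have a density,*
$$\lim_{n\to\infty}n^{4/5}\inf_T\sup_{f\in\mathcal D(M)}\mathbb E\int_0^\infty(T'-f)^2dx=\frac34\Big(\frac M{15}\Big)^{1/5}.$$
*The limit is attained by*
$$T'(x)=\frac1n\sum_{i=1}^n\big[K_h(x-X_i)+K_h(x+X_i)\big],\qquad h=\Big(\frac{15}{nM}\Big)^{1/5}.$$
*Up to an arbitrarily small error, the lower bound already holds on a regular subfamily of $\mathcal D(M)$ that does not depend on $n$.*

For the proof, see the Appendix.

## 4 Theoretical Comparison

Table 1 shows the orders in the families of Lemma 1. The last row gives the usual parametric orders.

**Table 1.** Best orders in the three-parameter families

| Estimator | Deficiency of the EDF | MISE for $f$ | MISE for $f$ if the MISE for $F$ is $O(n^{-1})$ |
|---|---|---|---|
| Szasz | $n^{2/3}$, at $m\asymp n^{2/3}$ | $n^{-4/5}$, at $m\asymp n^{2/5}$ | $n^{-3/4}$, at $m\asymp n^{1/2}$ |
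| Best order preserving | $n^{2/3}$ | $n^{-4/5}$ | $n^{-3/4}$ |
| Efficient parametric | $n$ | $n^{-1}$ | $n^{-1}$ |

### 4.1 Some Observations

*Two parameters are not enough.* Consider a compact Weibull family and points $0<x_1<\ell$ and $x_2>r$. Truncate $F_n(x_1)$ and $F_n(x_2)$ to $[\delta,1-\delta]$ for a small $\delta$, and interpolate linearly on Weibull probability paper. On $I$, this estimator is order preserving, consistent and bounded in $C^3$. So the conclusion of Theorem 1 fails.

*Large gains require large violations.* By Theorem 2(a), every estimator satisfies
$$\overline{\operatorname{MSE}}[F_n(x)]-\overline{\operatorname{MSE}}[T(x)]\le Cn^{-1}\sqrt{N(x)}+Cn^{-4/3}.$$
Removing a fraction $\delta\gg n^{-1/3}$ of the error of the EDF thus forces $N(x)\ge c\delta^2$. The violation is then visible in the mean response to a single observation.

*The constant in Theorem 5 is specific to order preservation.* It is about $0.436M^{1/5}$. The unrestricted minimax constant for the Sobolev ball on the line is about $0.399M^{1/5}$ (Schipper 1996).

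## 5 Conclusions

The deficiency $n^{2/3}$, the density rate $n^{-4/5}$, and the conflict between estimating $F$ and $f$ all follow from order preservation. Neither nonlinearity nor knowledge of a smooth three-parameter model removes them. Within this class, the Szasz estimator attains the optimal orders, and its gain can be uniformly improved by only about three percent.

Our integrated results for $F$ concern compact intervals, and we have not determined the best constants for an individual parametric family. A data-driven choice of $m$ need not preserve the order. Such estimators are covered only through the term $N$ in Theorem 2.

## Appendix

### Nearly Least Favourable Families

Fix $k\in\{2,3\}$ and $0<\varepsilon<1/2$. Let $f_0\in C_c^\infty(0,\infty)$ be a density, with distribution function $F_0$, that equals a constant $\kappa>0$ on an open interval $U\supset I$. Let $\tau\in C_c^\infty(U)$ be nonnegative, and positive on $I$.

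Choose integers $p\ge3$ and then $J\ge2$ so large that, with $d=2J+1$,
$$\iota:=\frac p{p-1}\Big(1+\frac{2p}d\Big)\le1+\varepsilon.$$
For $\theta=(\theta_{-J},\dots,\theta_J)$, take $\Theta=\{|\theta|^2\le d\}$ and $\lambda(\theta)\propto(1-|\theta|^2/d)_+^p$. Then $Y=|\theta|^2/d$ has a $\operatorname{Beta}(d/2,p+1)$ distribution, and $|s|^2=4p^2Y/(d(1-Y)^2)$ has mean $d\iota$. By rotational symmetry,
$$\bar{\mathbb E}[ss^\top]=\iota\,\mathrm{Id}.\tag{3}$$
With $\omega_j=\omega\sqrt j$, define
$$F_\theta(y)=F_0(y)+\tau(y)\Big[\frac{\theta_0}\omega+\frac1{\sqrt J}\sum_{j=1}^J\frac{\theta_j\cos\omega_jy+\theta_{-j}\sin\omega_jy}{\omega_j^k}\Big].$$

**Lemma 4.** *Let $W\ge0$ be bounded and measurable with $\int W\tau^2>0$. For all sufficiently large $\omega$, the following hold.*

(a) *The family is regular. On $\Theta\times U$, we have $\inf f_\theta>\kappa/(1+\varepsilon)$ and $\sup f_\theta<(1+\varepsilon)\kappa$.*

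(b) *For all $\theta\in\Theta$, $\int W(F_\theta^{(k)})^2\le\int W(F_0^{(k)})^2+(1+\varepsilon)\int W\tau^2$.*

(c) *Assumption 1 holds with*
$$q(y)=\frac{\tau(y)}{J\tau(x)}\sum_{j=1}^J\frac{1-\cos\omega_j(y-x)}{\omega_j^2}=\frac{(y-x)^2}2+O(|y-x|^3).$$
*The corresponding vector $v$ does not depend on $\theta$ and has components*
$$(v_j,v_{-j})=-\frac{\omega_j^{k-2}}{\sqrt J\,\tau(x)}(\cos\omega_jx,\sin\omega_jx),\qquad 0\le v_0\le\frac1{\omega\tau(x)}.$$

*Proof.* (a) The difference $f_\theta-f_0$ has integral zero, is supported in $U$, and is uniformly $O(1/\omega)$.

(b) Outside $U$, we have $F_\theta=F_0$. On $U$, we have $F_0^{(k)}=0$, and all terms of $F_\theta^{(k)}$ are $O(1/\omega)$ except those in which every derivative falls on a sine or cosine. By the Riemann–Lebesgue lemma, uniformly in $\theta$ as $\omega\to\infty$,
$$\int_UW(F_\theta^{(k)})^2\to\frac{|\theta|^2-\theta_0^2}{2J}\int W\tau^2.$$
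The factor is at most $d/(2J)<1+\varepsilon$.

(c) The addition formula for the cosine gives $v$, with $v_0=\omega\sum_j\omega_j^{-2}/(J\tau(x))$. Since $\omega_2/\omega_1$ is irrational, the sum defining $q$ vanishes only at $y=x$. It is therefore at least $c(y-x)^2$ on the compact support of $\tau$. As $|\nabla F_\theta|\le C\tau$, Assumption 1(b) follows. Assumption 1(a) holds because $\tau(y)$ and $\tau(y)\sin\omega(y-x)$ are linear combinations of the components of $\nabla F_\theta$. ∎

### Proofs

**Proof of Lemma 1.** Regularity and positivity of the densities are immediate. Up to a positive scalar factor and an invertible matrix that depends smoothly on $\theta$ alone, $\nabla F_\theta(y)$ equals
$$e(y)=(y,y^2,y^3)\qquad\text{or}\qquad e(y)=(y,e^{by}-1,ye^{by}).$$
Here $b=\theta_3$ in the second family and $b=\theta_3-\theta_2$ in the third.

Let $u\neq0$. Differentiating twice and using Rolle's theorem shows that $u\cdot e$ has at most three real zeros, counted with multiplicity, and at most two if $u_3=0$. One zero is at the origin. Hence $e(x),e'(x),e''(x)$ are linearly independent for $x>0$, which gives Assumption 1(a).

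Define $u=u(\theta,x)$ by $u\cdot e(x)=u\cdot e'(x)=0$ and $u\cdot e''(x)=1$. This vector depends smoothly on $(\theta,x)$. By the count of zeros, $u\cdot e$ is positive on $(0,\infty)\setminus\{x\}$, its zero at the origin is simple, and $u_3>0$. Therefore
$$\frac{u\cdot e(y)}{|e(y)|\min\{(y-x)^2,1\}}$$
extends to a positive continuous function on the compact set $\Theta\times I\times[0,\infty]$. This gives Assumption 1(b). ∎

**Proof of Theorem 2(b).** Put $V=\int_I\bar{\mathbb E}\operatorname{Var}_\theta T'(x)\,dx$ and assume $V<\infty$. Fix a nonzero $\phi\in C_c^\infty(0,1)$. Divide $I$ into $L$ intervals $I_0,\dots,I_{L-1}$ of length $h$, and set
$$A_j(y)=\phi\Big(\frac{y-\ell}h-j\Big),\qquad S_j=\sum_{i=1}^n\frac{A_j'(X_i)}{f_\theta(X_i)},\qquad U_j=\int A_j'T'=-\int A_j''T.$$
Apply Lemma 2 to $\pm A_j$ with the minorants $\pm(A_j(x)g_0+A_j'(x)g_1)-Ch^{-2}q$ from Lemma 3(a). Both $H$ and $(\bar{\mathbb E}(Dw)^2)^{1/2}$ are at most $Ch^{-2}$, so
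$$\big|\bar{\mathbb E}[T(x)S_j]-A_j(x)\big|\le Ch^{-2}\big(\beta(x)+N(x)\big),\qquad x\in I.$$
Multiply by $-A_j''(x)$, integrate over $I_j$, and sum over $j$. Since $-\int A_j''A_j=h^{-1}\int(\phi')^2$, this yields
$$\sum_j\bar{\mathbb E}[U_jS_j]\ge c_1h^{-2}-C_1h^{-4}\gamma.$$
On the other hand,
$$\mathbb E_\theta S_j=0,\qquad\mathbb E_\theta S_j^2\le \frac{Cn}h,\qquad\operatorname{Var}_\theta U_j\le \frac Ch\int_{I_j}\operatorname{Var}_\theta T'.$$
By the Cauchy–Schwarz inequality, the same sum is at most $C(V/h)^{1/2}(n/h^2)^{1/2}$. Hence $nV\ge c/h$ whenever $h^2\ge2C_1\gamma/c_1$.

If $\gamma>0$ is small enough, the largest admissible $L$ gives $h\le C\sqrt\gamma$. If $\gamma=0$, let $L\to\infty$. ∎

**Proof of Theorem 4.** (a) Write $F,f,\sigma^2$ for the values at $(\theta,x)$. The identity $a\wedge b=(a+b-|a-b|)/2$ and Taylor's theorem give
$$\Lambda_t(y)=\sigma^2+\big(\tfrac12-F\big)f\,(t+y-2x)-\tfrac f2|t-y|+O\big((t-x)^2+(y-x)^2\big).\tag{4}$$
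This holds uniformly in $\theta\in\Theta$, $x\in I$ and $t,y\ge0$, because $F_\theta$ is bounded.

Both estimators average $F_n(Y)$ over an auxiliary variable $Y$ with mean $x$. Let $Y'$ be an independent copy of $Y$. Then the bias is
$$\tfrac12f_\theta'(x)\operatorname{Var}Y+O(\mathbb E|Y-x|^3),$$
and $n$ times the variance is
$$\mathbb E\Lambda_Y(Y')=\sigma^2-\tfrac f2\,\mathbb E|Y-Y'|+O(\operatorname{Var}Y).\tag{5}$$
For the Szasz estimator, $mY$ is Poisson with mean $mx$. Hence $\operatorname{Var}Y=x/m$, $\mathbb E|Y-x|^3=O(m^{-3/2})$, and $\mathbb E|Y-Y'|\sim2\sqrt{x/(\pi m)}$ uniformly on $I$. This gives (1) uniformly, and so the first limit.

For $T_n^U$, the variable $Y$ is uniform on $[x-h,x+h]$ with $h=\eta(x)n^{-1/3}$. Thus $\operatorname{Var}Y=h^2/3$ and $\mathbb E|Y-Y'|=2h/3$. Using $\rho^{3/4}=\sqrt{\pi/3}$, we get
$$\Delta_n(T_n^U,F_\theta)\to\int_I\Big[\frac{f_\theta\eta}3-\frac{\eta^4(f_\theta')^2}{36}\Big]dx=\rho\,\Delta^S(F_\theta).\tag{6}$$

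(b) Use Lemma 4 with $k=2$, with $\tau^2=3\kappa/\eta^3$ on $I$, and with $W=\eta^4\mathbb I_I/36$. Fix $\omega$ so large that also $\omega^{-2}\le\varepsilon$. By (6), for every $\theta$,
$$\rho\,\Delta^S(F_\theta)\ge\Big[\frac1{3(1+\varepsilon)}-\frac{1+\varepsilon}{12}\Big]\kappa\int_I\eta>0.\tag{7}$$

Fix $x\in I$, let $h=\eta(x)n^{-1/3}$, and take
$$a_\theta(y)=\frac1{2h}\int_{x-h}^{x+h}\big[\mathbb I(y\le t)-F_\theta(t)\big]dt,\qquad A_\theta(y)=\frac1{2h}\int_{x-h}^{x+h}\Lambda_t(y)\,dt\ge0.$$
By (5), $\mathbb E_\theta a_\theta^2=\sigma^2-fh/3+O(h^2)$. Put $z=y-x$. Since
$$\frac1{2h}\int_{-h}^h|t-z|\,dt\le\frac{h^2+z^2}{2h},$$
expansion (4) gives
$$A_\theta(y)\ge\sigma^2-\frac{fh}4+\big(\tfrac12-F\big)fz-\frac{fz^2}{4h}-C_2(h^2+z^2).$$
Define
$$g_\theta=\Big(\sigma^2-\frac{fh}4-C_2h^2\Big)g_0+\big(\tfrac12-F\big)f\,g_1-\frac{(1+\varepsilon)\kappa}{2h}\,q.$$

We check that $g_\theta\le A_\theta$ for large $n$, uniformly in $\theta$ and $x$. We have $\sup f_\theta<(1+\varepsilon)\kappa$ on $U$ and $q=z^2/2+O(|z|^3)$. Hence there is a fixed $\delta>0$ such that, for $|z|\le\delta$ and small $h$,
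$$A_\theta-g_\theta\ge(c/h-C)z^2\ge0.$$
For $|z|>\delta$, we have $|g_0|+|g_1|\le Cq$, so $g_\theta\le0\le A_\theta$ for small $h$.

The vector field $w$ belonging to $g_\theta$ is $-(1+\varepsilon)\kappa v/(2h)$ plus a field that is bounded in $C^1$. Lemma 4(c) gives $|v|^2\le(1+\varepsilon)/\tau(x)^2$. Thus, by (3),
$$\bar{\mathbb E}(Dw)^2\le\frac{(1+\varepsilon)^4\kappa^2}{4h^2\tau(x)^2}+O(h^{-1}).$$
The variables $S$ and $Dw$ are orthogonal. Expand $\bar{\mathbb E}[T(x)-F_\theta(x)-(S+Dw)/n]^2\ge0$ and apply Lemma 2. For every order-preserving $T$, this gives
$$\overline{\operatorname{MSE}}[T(x)]\ge\frac{2\bar{\mathbb E}g_\theta(x)-\bar{\mathbb E}a_\theta^2}n-\frac{\bar{\mathbb E}(Dw)^2}{n^2}=\frac{\bar{\mathbb E}[\sigma^2-fh/6]+O(h^2)}n-\frac{\bar{\mathbb E}(Dw)^2}{n^2}.$$
Integrating over $I$, we obtain, uniformly in $T$,
$$\bar{\mathbb E}\Delta_n(T,F_\theta)\le(1+\varepsilon)^4\int_I\Big[\frac{\kappa\eta}6+\frac{\kappa^2}{4\eta^2\tau^2}\Big]dx+o(1)=\frac{(1+\varepsilon)^4}4\,\kappa\int_I\eta+o(1).$$
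For some $\theta$, the gain is at most this average. The bracket in (7) tends to $1/4$ as $\varepsilon\to0$, so the claim follows for small $\varepsilon$. ∎

**Proof of Theorem 5.** Let $h=(15/(nM))^{1/5}$. The claim is that the minimax risk is asymptotic to $3/(4nh)$.

*Upper bound.* The stated estimator is order preserving, since
$$n\,\frac{\partial T(x)}{\partial X_i}=K_h(x+X_i)-K_h(x-X_i)\le0.$$
Its mean density is $K_h$ convolved with the even extension of $f$. We have $\int u^2K=1/5$ and $\int K^2=3/5$. By Taylor's theorem and Minkowski's inequality, the integrated squared bias is at most $h^4M/100=3/(20nh)$.

The two kernel terms overlap only if $X_i\le h$, so the integrated variance is at most $3(1+F(h))/(5nh)$. Since $F(h)\le\sqrt M\,h^{5/2}$, the risk is at most $(1+o(1))\,3/(4nh)$, uniformly on $\mathcal D(M)$.

*The family for the lower bound.* Take a density $\phi\in C_c^\infty(0,\infty)$ that equals one on an open interval of length greater than $1-\varepsilon$. Let $f_0(y)=\kappa\phi(\kappa y)$, with $\kappa$ so small that $\int(f_0'')^2\le\varepsilon M$. Then $f_0=\kappa$ on an open interval $U$ with $(1-\varepsilon)/\kappa<|U|\le1/\kappa$.

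Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\int\chi\ge(1-\varepsilon)/\kappa$. Let $I=[\ell,r]\subset U$ contain its support. Choose $\tau$ with $0\le\tau\le\tau_0$ and $\tau=\tau_0$ near $I$, where
$$\tau_0^2=\kappa M\,\frac{1-\varepsilon}{1+\varepsilon}.$$
Lemma 4 with $k=3$ and $W=1$ shows that $f_\theta\in\mathcal D(M)$ for all $\theta$ if $\omega$ is large.

*The information inequality.* Fix $x\in I$ and put $b=3(1+\varepsilon)/(2h^3)$. Take
$$a_\theta(y)=\frac{K_h'(y-x)}{f_\theta(y)},\qquad A_\theta(y)=K_h(y-x),\qquad g=\frac{3\tau}{4h\tau_0}-bq.$$
For $z=y-x$ in a fixed neighbourhood of zero, $\tau=\tau_0$ and $q\ge z^2/(2(1+\varepsilon))$. There,
$$g\le\frac3{4h}\Big(1-\frac{z^2}{h^2}\Big)\le A_\theta.$$
Elsewhere $q\ge c\tau$, so $g\le0\le A_\theta$ for large $n$. Since $g(x)=3/(4h)$, Lemma 2 gives, for every order-preserving $T$,
$$\bar{\mathbb E}\big[(T(x)-F_\theta(x))\,\xi(x)\big]\ge\frac3{4h},\qquad\xi(x)=S+Dw.\tag{8}$$

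We now write $\xi$ as a derivative plus a small remainder. Define $u(x)\in\mathbb R^d$ by $u_0=0$ and
$$(u_j,u_{-j})=\frac{(-\sin\omega_jx,\ \cos\omega_jx)}{\sqrt J\,\tau_0}.$$
Then $|u|=1/\tau_0$, and $u'$ agrees with $v$ except in the component $0$. Put
$$Z(x)=\sum_{i=1}^n\Big[\frac{K_h(X_i-x)}{f_\theta(X_i)}-1\Big],\qquad\zeta(x)=Z(x)+b\,u(x)\cdot s.$$
It follows that $\xi=-\zeta'+\alpha s_0$ on $I$, where $\alpha=3\omega/(4h\tau_0)-bv_0$. For large $n$, we have $|\alpha|\le b/(\omega\tau_0)$.

We may assume that $T$ has finite maximal risk. Multiply (8) by $\chi(x)$, integrate, and use $T(x)-F_\theta(x)=\int_0^x(T'-f_\theta)$. By Fubini's theorem and integration by parts,
$$\bar{\mathbb E}\int_0^r(T'-f_\theta)(\chi\zeta+R)\,dt\ge\frac{3(1-\varepsilon)}{4h\kappa},\qquad R(t)=\int_t^\infty(\chi'\zeta+\alpha\chi s_0)\,dx.\tag{9}$$

*Second moments.* Since $\mathbb E_\theta Z=0$ and $h^{-5}=nM/15$, Lemma 4(a) and (3) give
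$$\bar{\mathbb E}\zeta(x)^2\le(1+\varepsilon)\Big[\frac{3n}{5h\kappa}+\frac{b^2}{\tau_0^2}\Big]=(1+O(\varepsilon))\frac{3n}{4h\kappa},$$
with an absolute constant in the $O$-term.

Given $\theta$, the integral $\int_t^\infty\chi'Z$ is a sum of $n$ independent centred variables that are bounded uniformly in $n$ and $\omega$. The function $u$ has an antiderivative of norm at most $1/(\omega\tau_0)$, so $|\int_t^\infty\chi'u|\le C/\omega$. Hence
$$\bar{\mathbb E}R(t)^2\le C\big(n+b^2/\omega^2\big),$$
where $C$ does not depend on $n$ or $\omega$.

Now $b^2\asymp n/h$, $h\to0$ and $\int\chi^2\le1/\kappa$. Fixing $\omega$ large and then taking $n$ large, we therefore get
$$\bar{\mathbb E}\int_0^r(\chi\zeta+R)^2dt\le(1+O(\varepsilon))\frac{3n}{4h\kappa^2}.$$
The Cauchy–Schwarz inequality in (9) yields
$$\overline{\operatorname{MISE}}[T']\ge(1-O(\varepsilon))\,\frac9{16h^2\kappa^2}\cdot\frac{4h\kappa^2}{3n}=(1-O(\varepsilon))\frac3{4nh}.$$
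The family does not depend on $n$, and $\varepsilon$ is arbitrary. ∎
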